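# Diverse Threads and Trees in Polylogarithmically Many Passes of Dynamic Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured determinantal point processes model diverse sets of threads, trees and other structures with additive features. Existing samplers run a dynamic program with large messages, so the size of the input graph is multiplied by a polynomial in the number of features or, after random projection, in the number $k$ of structures. We remove this factor. Consider an acyclic dynamic program with $m$ rules and $F$ stored feature entries, in which a structure uses at most $T$ rules, each with at most $s$ nonzero features, and never repeats a state. We sample $k$ structures to total variation error $\epsilon$ using $\tilde O(m+F+k^2Ts+k^3)$ real arithmetic operations. The hidden factor is polylogarithmic in $mF/\epsilon$ and involves no condition number. We also treat loopy factor graphs with bounded degree, bounded alphabet and features of bounded order. If, under every conditioning, the Gibbs sampler has linear relaxation time and nonzero marginals are bounded below, then $k\,\mathrm{polylog}(k/\epsilon)$ independent structures suffice to produce $k$ diverse ones. If the relaxation times are only polynomial and feasible assignments can be found efficiently, sampling takes polynomial time.

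## 1 Introduction

A large document collection is easier to understand when it is summarized by a few storylines that are important and different from one another. Gillenwater, Kulesza and Taskar (2012) model such a summary as a set of $k$ paths, or *threads*, in a document graph, drawn from a fixed-size structured determinantal point process ($k$-SDPP). The main obstacle to using this model is the cost of sampling from it.

Without diversity the problem is easy. For threads of length $T$ in a graph with $n$ nodes and edge set $E$, one pass of dynamic programming takes time $m=O(T|E|)$, after which independent threads are cheap. With diversity, the exact sampler passes $D\times D$ messages, where $D$ is the number of features. Gillenwater et al. first project the features to $d$ random dimensions, and their theorem guarantees error $\epsilon$ when $d$ is of order $k^2T\log n/\epsilon^2$. Even a perfect analysis of this approach would leave a factor of $k$ on the size of the graph, since every $k\times k$ Gram determinant vanishes when $d<k$.

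We show that this factor is unnecessary. Polylogarithmically many passes with *scalar* messages suffice, whatever the values of $k$, $D$ and the weights. Up to logarithms, the remaining work is what it takes to evaluate the determinant of a single set of $k$ threads by textbook methods. Table 1 compares the bounds.

| Method | Operations | Error |
|---|---|---|
| Kulesza and Taskar (2010) | $O(mD^2)$ | none |
| Gillenwater et al. (2012) | $O(m\,k^4T^2\log^2 n/\epsilon^4)$ | $\epsilon$ |
| Theorem 1 | $\tilde O(m+F+k^2Ts+k^3)$ | $\epsilon$ |

Table 1: Cost of sampling $k$ threads. The first two rows count only message passing; the last counts everything. $F$ is the number of nonzero feature entries in the collection, and $s$ is the largest number in one document.

Gillenwater et al. close by asking about trees and other structures, and Kulesza and Taskar (2012) list loopy factor graphs as an open direction. Our sampler applies to trees directly. For loopy graphs of bounded degree we replace dynamic programming with a rapidly mixing Gibbs sampler.

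Our contributions are: (1) a $k$-SDPP sampler for acyclic dynamic programs whose arithmetic cost is nearly linear in the input, plus $\tilde O(k^2Ts+k^3)$; (2) *random completions*, which replace exponentially many structures by $m+1$ sparse vectors and remove all dependence on conditioning; and (3) two samplers for bounded-degree loopy models with features of bounded order. The first needs about $k$ independent structures, given linear relaxation time and bounded marginals. The second runs in polynomial time, given polynomial relaxation time and a way to find feasible assignments. All results are theoretical, and we report no experiments.

## 2 Related Work

SDPPs and $k$-DPPs are due to Kulesza and Taskar (2010; 2011), whose structured sampler uses the second-order messages of Li and Eisner (2009). Random projection was applied to volume sampling by Deshpande and Rademacher (2010) and to $k$-SDPPs by Gillenwater et al. (2012).

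Much faster samplers are now known when the items are listed explicitly (Dereziński, 2019; Calandriello et al., 2020; Anari et al., 2022; Barthelmé et al., 2023). Like ours, they propose items according to leverage scores. In the worst case, however, their preprocessing scales with the number of items, which here can be $n^T$.

Other methods allow implicit ground sets. The swap walk of Anari et al. (2016) was extended to continuous domains by Rezaei and Oveis Gharan (2019), and Anari et al. (2021) proved that its down-up form mixes in $O(k\log k)$ steps. Each step requires a draw from a new conditional distribution, so a direct implementation runs at least one pass per step. Prada-Corral et al. (2026) select a diverse set from an independent pool of language model outputs, with an error bound that depends on the proposal and decays polynomially in the pool size. We construct one proposal that serves every step of the walk, on every input.

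Our linear algebra builds on known techniques. These are Gaussian estimation of leverage scores (Spielman and Srivastava, 2011), repeated halving with ridge scores (Cohen et al., 2015; 2017), and gradual removal of a regularizer (Kapralov et al., 2014). Woodruff and Zandieh (2020) use the last of these on the exponentially many rows of a tensor product, with a number of rounds logarithmic in the ratio of the trace to the regularizer. For threads with log-linear qualities, that logarithm can grow linearly with the weights. Random completions avoid this dependence.

For loopy models we use the moment argument of Aida and Stroock (1994) and the tree walk of Sinclair and Jerrum (1989). Related moment bounds for polynomials in Ising models appear in Adamczak et al. (2019).

## 3 Framework

A *dynamic program* has a set of states, one of which is the root, and $m$ rules. A rule $e$ rewrites one state into at most two child states, and rewriting is acyclic. A *derivation* from $v$ consists of a rule at $v$ and a derivation from each of its children. A *structure* is a derivation from the root. We assume that every state and rule occurs in some structure, that no structure contains a state twice, and that every structure has at most $T$ rules.

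Each rule has a quality $q_e>0$ and a feature vector $\phi_e\in\mathbb R^D$ with at most $s\ge1$ nonzero entries. As usual for SDPPs,

$$q(y)=\prod_{e\in y}q_e,\qquad \phi(y)=\sum_{e\in y}\phi_e .$$

Rules may share feature vectors, which are stored in a table with $F\ge D$ nonzero entries in total.

For threads, the states are pairs of a position and a document, and $m=O(T|E|)$. The same bound holds for branching storylines with a fixed tree shape on $T$ nodes. Parse forests and tree-structured factor graphs fit after binarization.

The *base distribution* is $\mu(y)\propto q(y)^2$, and $\mu_v$ is its analogue on derivations from $v$. A *pass* is a computation over the program that costs $O(m+F)$. The inside-outside algorithm finds, in one pass, probabilities $\pi_e$ such that expanding states independently according to $\pi$ generates $\mu_v$. It also finds the probabilities $n_v$ and $n_e$ that a structure drawn from $\mu$ contains $v$ or $e$.

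We count exact real arithmetic operations and draws of standard scalar random variables at unit cost. As is customary for DPPs, an eigendecomposition has cubic cost. The notation $\tilde O$ hides a fixed power of $\log(mF/\epsilon)$.

## 4 Determinantal point processes

The $k$-SDPP is the distribution on sets of $k$ structures given by

$$\mathcal P^k(Y)\propto\det(L_Y),\qquad L_{yy'}=q(y)\,\phi(y)^\top\phi(y')\,q(y').$$

Let $C=\mathbb E_\mu[\phi\phi^\top]$. We assume $k\le\operatorname{rank}C$, since otherwise $\mathcal P^k$ is undefined. Our algorithms never form $C$.

### 4.1 The swap walk

For a set $S$ of fewer than $k$ structures, let $\Pi_S$ be the projection onto the orthogonal complement of their feature vectors. Define

$$\rho_S(y)=\frac{\mu(y)\,\|\Pi_S\phi(y)\|^2}{\operatorname{tr}(\Pi_SC)} .\tag{1}$$

The walk starts from the empty set and $k$ times adds a draw from $\rho_S$, where $S$ is the current set. This gives a set of positive probability. Each later step deletes a uniformly random element and adds a draw from $\rho_S$, where $S$ is the remaining set.

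**Fact 1** (Anari et al., 2021, Theorem 1). *From any set of positive probability, $O(k\log(k/\epsilon))$ steps bring the walk within total variation distance $\epsilon$ of $\mathcal P^k$, regardless of the size of the ground set.*

The cited theorem covers every distribution on $k$-sets with a log-concave generating polynomial, including all $k$-DPPs. Our task is therefore to draw from (1) cheaply.

### 4.2 Two sampling tools

The first tool handles a single scalar feature.

**Lemma 1.** *Given $x\in\mathbb R^D$, one pass computes $x^\top Cx$. If this is positive, independent draws from the distribution proportional to $\mu(y)(x^\top\phi(y))^2$ then cost $\tilde O(T)$ each.*

*Proof.* Compute bottom-up the mean $h_v$ and variance $\sigma_v^2$ of $x^\top\phi$ under $\mu_v$, and the mean $h_e$ and variance $\sigma_e^2$ given that the first rule is $e$. At the root, $h_v^2+\sigma_v^2=x^\top Cx$.

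Now build a structure top-down. Suppose $v$ is expanded next. Let $\alpha$ be the sum of $x^\top\phi_e$ over the rules already chosen, plus the means of the other unexpanded states. Let $\sigma^2$ be the sum of the variances of those states. The conditional probability of a rule $e$ at $v$ is proportional to

$$\pi_e\big((\alpha+h_e)^2+\sigma_e^2+\sigma^2\big).$$

This is a linear combination of $\pi_e$, $\pi_eh_e$ and $\pi_e(h_e^2+\sigma_e^2)$. Storing prefix sums of these three quantities at each state lets us choose $e$ by binary search. □

The second tool is the Poisson race (Maddison, 2016; Li and El Gamal, 2018). Let $\nu$ be a proposal whose support contains that of a target $\rho$. Take the points $t_i$ of a unit-rate Poisson process on $[0,K\ln(1/\delta)]$, and draw an independent $y_i\sim\nu$ for each. Return the $y_i$ with the smallest *score* $t_i\nu(y_i)/\rho(y_i)$. The ratio $\nu/\rho$ is needed only up to a constant.

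**Lemma 2.** *If $\rho\{y:\rho(y)>K\nu(y)\}\le\delta$, the output is within total variation distance $2\delta$ of $\rho$.*

*Proof.* Extend the process to $[0,\infty)$. The scores of the copies of $y$ form a Poisson process of rate $\rho(y)$, independently for different $y$. Hence the finite scores form a unit-rate process, and the overall winner has law $\rho$. Except with probability $2\delta$, the winner has score at most $\ln(1/\delta)$ and satisfies $\rho\le K\nu$. It then arrives by time $K\ln(1/\delta)$. □

## 5 Sampling in few passes

We now state the main result.

**Theorem 1.** *Consider a dynamic program as in Section 3, with $k\le\operatorname{rank}C$ and $0<\epsilon<1/2$. There is an algorithm whose output is within total variation distance $\epsilon$ of $\mathcal P^k$ and which uses $\tilde O(1)$ passes and $\tilde O(k^2Ts+k^3)$ further operations. Its total cost is*

$$\tilde O(m+F+k^2Ts+k^3).$$

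*Each additional sample costs $\tilde O(k^2Ts+k^3)$ and needs no further passes.*

Thus, once the input is larger than $k^2Ts+k^3$, sampling $k$ diverse structures costs about as much as reading the input.

The proof constructs a sparse approximation to a regularized version of $C$. Section 5.2 gives a crude approximation with $m+1$ rows, Section 5.3 reduces it to $\tilde O(k)$ rows, and Section 5.4 improves its accuracy to a constant factor. The result yields a proposal for all the distributions $\rho_S$ at once.

Throughout this section, $\delta=(\epsilon/(2mF))^{c}$ for a large constant $c$. An event is *likely* if it fails with probability $\tilde O(k^2)\delta$. Since $k\le D\le F$, any constant number of likely events hold together with probability at least $1-\epsilon/2$.

### 5.1 Regularized sketches

For a positive semidefinite $D\times D$ matrix $M$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, define

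$$\operatorname{tail}(M)=\sum_{i\ge k}\lambda_i,\qquad M^\circ=M+\frac{\operatorname{tail}(M)}{k}I .$$

Equivalently, $\operatorname{tail}(M)$ is the minimum of $\operatorname{tr}(HM)$ over projections $H$ of rank $D-k+1$. The map $M\mapsto M^\circ$ commutes with positive scaling and preserves the semidefinite order. Splitting the spectrum at $k$ gives

$$\operatorname{tr}\big((M^\circ)^+M\big)\le2k.\tag{2}$$

We also have

$$0\preceq A\preceq M^\circ/D\quad\Longrightarrow\quad M^\circ\preceq(M+A)^\circ\preceq4M^\circ,\tag{3}$$

because the minimizing projection for $M$ shows that $\operatorname{tail}(M+A)\le3\operatorname{tail}(M)$. We write $A\approx_aA'$ for $A/a\preceq A'\preceq aA$.

A *sketch* is a matrix $B=R^\top R$, stored as a list of $\tilde O(k)$ rows of $R$ with $O(Ts)$ nonzero entries each. Forming and diagonalizing $RR^\top$ costs $\tilde O(k^2Ts+k^3)$. After that, any spectral function of $B^\circ$ is available in the form $aI+R^\top WR$. It can be applied to a vector in $O(D)+\tilde O(kTs+k^2)$ operations, and the $O(D)$ term is not needed for vectors with $O(Ts)$ nonzero entries.

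We estimate quadratic forms as follows. If $x_1,\dots,x_J$ are independent $\mathcal N(0,A)$ vectors and $b$ is fixed, then

$$\frac1J\sum_j(x_j^\top b)^2=\xi\cdot b^\top Ab,\qquad \mathbb E\big[(1+\xi)\,\mathbf 1\{\xi\notin[\tfrac12,2]\}\big]\le\delta^2.\tag{4}$$

Here $\xi\sim\chi^2_J/J$, and the inequality holds for a suitable $J=O(\log(1/\delta))$ by the chi-squared tail bound and Cauchy–Schwarz.

The next lemma is a version of the ridge sampling guarantee of Cohen et al. (2017). Set $\beta=c'\log(D/\delta)$ for a large constant $c'$.

**Lemma 3.** *Let $B$ be a fixed positive semidefinite matrix plus a sum of independent random matrices $b_ib_i^\top$. Suppose $\mathbb EB=M$ and $b_ib_i^\top\preceq M^\circ/\beta$ always. Then with probability at least $1-\delta$,*

$$M^\circ/5\preceq B^\circ\preceq2M^\circ .$$

*Proof.* Write $t=\operatorname{tail}(M)$, $\lambda=t/k$ and $\eta=1/20$. The matrix Chernoff bound (Tropp, 2012) concerns a sum of independent positive semidefinite matrices of norm at most $1/\beta$ whose means add to $I$. It says that the sum is within $\eta$ of $I$ in norm, except with probability $2De^{-\eta^2\beta/3}$. Apply it to $B+\lambda I$, normalized by $M^\circ$ on its range, after splitting the fixed part into small pieces. This gives

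$$-\eta M^\circ\preceq B-M\preceq\eta M^\circ.\tag{5}$$

If $t=0$, then $\operatorname{tail}(B)=0$ and we are done.

Otherwise let $H$ project onto the eigenvectors of $M$ of index at least $k$. Let $H'$ project onto those among them with eigenvalue below $\lambda/8$. We have $\|H'b_i\|^2\le\|Hb_i\|^2\le\|HM^\circ H\|/\beta\le2t/\beta$. By Bernstein's inequality, $\operatorname{tr}(HB)$ and $\operatorname{tr}(H'B)$ are within $\eta t$ of their means, except with probability $e^{-\Omega(\beta)}$. In particular, $\operatorname{tail}(B)\le(1+\eta)t$.

We claim that $\operatorname{tail}(B)\ge t/4$. Suppose first that $\operatorname{tr}(H'M)\le t/2$. Then the eigenvalues $\lambda_i\ge\lambda/8$ with $i\ge k$ sum to at least $t/2$. For each of them, (5) gives $\lambda_i(B)\ge(1-9\eta)\lambda_i\ge\lambda_i/2$, and the claim follows. If instead $\operatorname{tr}(H'M)>t/2$, interlacing and (5) give

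$$\operatorname{tail}(B)\ge\operatorname{tr}(H'B)-k\|H'BH'\|\ge\Big(\frac12-\eta-\frac{1+9\eta}8\Big)t\ge\frac t4 .$$

Combining the two bounds on $\operatorname{tail}(B)$ with (5) proves the lemma. □

### 5.2 Random completions

Samples from $\mu$ need not approximate $C$. The base distribution may concentrate on one storyline, while the determinant forces the sample to include others of exponentially small probability. We therefore build one witness for each rule, however rare that rule is.

Choose one rule at every state, independently according to $\pi$. Following these choices from $v$ gives a derivation $\hat y_v$, which we call the *completion* of $v$. It has law $\mu_v$, since no state repeats. For a rule $e$ at $v$, define

$$\Delta_e=\phi_e+\sum_{u\text{ child of }e}\phi(\hat y_u)-\phi(\hat y_v),$$

and set

$$\hat C=\phi(\hat y_{\rm root})\phi(\hat y_{\rm root})^\top+\sum_en_e\,\Delta_e\Delta_e^\top .$$

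We call $\phi(\hat y_{\rm root})$ and the vectors $\sqrt{n_e}\,\Delta_e$ the *rows* of $\hat C$. Any one row can be written out in time $\tilde O(Ts)$. Because completions share their subderivations, the inner products of a vector with *all* the rows take only one pass.

**Lemma 4.** *With probability at least $1-\delta$,*

$$\frac{C}{T+1}\preceq\hat C\preceq\frac{13mD}{\delta}\,C .$$

*Proof.* For every structure $y$, telescoping gives

$$\phi(y)=\phi(\hat y_{\rm root})+\sum_{e\in y}\Delta_e .$$

Take the inner product with any $x$, apply Cauchy–Schwarz to the at most $T+1$ terms, and average over $y\sim\mu$. This proves the lower bound for every choice of completions.

For the upper bound, fix $x$, put $f=x^\top\phi$, and use the notation of Lemma 1. For a rule $e$ at $v$,

$$x^\top\Delta_e=(h_e-h_v)+\sum_{u\text{ child of }e}\big(f(\hat y_u)-h_u\big)-\big(f(\hat y_v)-h_v\big).$$

There are at most four terms, so

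$$\mathbb E(x^\top\Delta_e)^2\le4\Big((h_e-h_v)^2+\sum_{u\text{ child of }e}\sigma_u^2+\sigma_v^2\Big).$$

Now $n_e=n_v\pi_e$ and $\sum_{e\text{ at }v}\pi_e(h_e-h_v)^2\le\sigma_v^2$. Also, the values $n_e$ of the rules having $u$ as a child sum to $n_u$. Therefore

$$\sum_en_e\,\mathbb E(x^\top\Delta_e)^2\le12\sum_vn_v\sigma_v^2 .$$

Condition on a structure with the derivation below $v$ erased, if $v$ occurs in it. The erased part has law $\mu_v$, so the law of total variance gives $n_v\sigma_v^2\le\operatorname{Var}_\mu f\le x^\top Cx$. There are at most $m$ states, and the root row contributes $x^\top Cx$ in expectation. Hence $\mathbb E\hat C\preceq13mC$.

It follows that the range of $\hat C$ lies in that of $C$ almost surely, and that $\mathbb E\operatorname{tr}(C^+\hat C)\le13mD$. Markov's inequality finishes the proof. □

The loss in Lemma 4 is polynomial and does not depend on the qualities or the feature values. We will pay only for its logarithm.

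### 5.3 Reducing the number of rows

Next we apply the repeated halving method of Cohen et al. (2015; 2017). We include the argument because our rows are implicit.

**Lemma 5.** *Using $\tilde O(1)$ passes and $\tilde O(k^2Ts+k^3)$ further operations, we can compute a sketch $\hat B$ that is likely to satisfy $\hat C^\circ/5\preceq\hat B^\circ\preceq2\hat C^\circ$.*

*Proof.* For a set $U$ of rows, let $M_U=\sum_{b\in U}bb^\top$. Define $\tau_A(b)=\min\{1,b^\top A^+b\}$ if $b$ is in the range of $A$, and $\tau_A(b)=1$ otherwise. We first show that if $U$ contains each row of $V$ independently with probability $1/2$, then

$$\mathbb E\sum_{b\in V}\tau_{M_U^\circ}(b)\le6k.\tag{6}$$

For $b\in U$, put $\omega_U(b)=b^\top(M_U+\lambda'_UI)^+b$, where $\lambda'_U=\frac1k\sum_{i>k}\lambda_i(M_U)$. These numbers sum to at most $2k$, and $\tau_{M_U^\circ}(b)\le\omega_U(b)$.

For $b\notin U$, interlacing gives $\lambda'_{U+b}\le\operatorname{tail}(M_U)/k$. By the Sherman–Morrison formula,

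$$\omega_{U+b}(b)\ge b^\top(M_U^\circ+bb^\top)^+b\ge\tfrac12\tau_{M_U^\circ}(b).$$

Since $b$ is equally likely to be in or out of $U$, we have $\mathbb E\sum_{b\notin U}\omega_{U+b}(b)=\mathbb E\sum_{b\in U}\omega_U(b)\le2k$. This proves (6).

Now let $U_0$ contain all the rows, and let $U_{j+1}$ be a random half of $U_j$. At level $j^*=\lceil\log_2((m+1)/\delta)\rceil$ the set is empty with probability at least $1-\delta$. We start there with the zero sketch and work back to level $0$.

Suppose a sketch $B$ satisfies the conclusion of Lemma 3 for $M_{U_{j+1}}$. Using (4), compute estimates $\hat\tau(b)$ within a factor $2$ of $\tau_{B^\circ}(b)$ for all $b\in U_j$. One extra Gaussian vector in the kernel of $B^\circ$ detects the rows outside its range. This takes $J+1$ passes. Keep each $b\in U_j$ independently with probability $p_b=\min\{1,4\beta\hat\tau(b)\}$, and scale it by $p_b^{-1/2}$. Whenever $0<p_b<1$,

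$$bb^\top/p_b\preceq B^\circ/(2\beta)\preceq M_{U_{j+1}}^\circ/\beta\preceq M_{U_j}^\circ/\beta .$$

So Lemma 3 applies to the kept rows, with mean $M_{U_j}$.

As long as nothing has failed, $p_b\le40\beta\,\tau_{M_{U_{j+1}}^\circ}(b)$. By (6), the expected total number of rows kept before any failure is at most $240\beta kj^*$. We restart the whole procedure if the total exceeds four times this number. An attempt is abandoned with probability at most $1/2$, so $O(\log(1/\delta))$ attempts suffice. A union bound over attempts and levels completes the proof. □

### 5.4 Refining the sketch

For a positive definite matrix $P$, define

$$\ell(y)=\phi(y)^\top P^{-1}\phi(y),\qquad\Lambda=\operatorname{tr}(P^{-1}C),\qquad\nu_P(y)=\mu(y)\ell(y)/\Lambda .$$

The next lemma gives a usable substitute for $\nu_P$. The Gaussian estimates need not be accurate for all of the exponentially many structures. They need only be accurate for most of the mass of $\nu_P$.

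**Lemma 6.** *Let $P=B^\circ$ be positive definite, for a sketch $B$. Using $\tilde O(1)$ passes and $\tilde O(k^2Ts+k^3)$ further operations, we can construct a distribution $\nu$ and a number $\hat\Lambda$ such that, with probability at least $1-\delta$,*

$$\Lambda/4\le\hat\Lambda\le4\Lambda,\qquad\nu_P\{y:\nu_P(y)>8\nu(y)\}\le\delta .$$

*Almost surely $\nu$ and $\nu_P$ have the same support. Drawing $y\sim\nu$ and evaluating $\nu(y)/\mu(y)$ costs $\tilde O(T)$.*

*Proof.* Draw $x_1,\dots,x_J$ from $\mathcal N(0,P^{-1})$. Put $\hat\ell(y)=\frac1J\sum_j(x_j^\top\phi(y))^2$, $\hat\Lambda=\mathbb E_\mu\hat\ell$ and $\nu=\mu\hat\ell/\hat\Lambda$. This is a mixture, with known weights, of $J$ distributions covered by Lemma 1. Almost surely $\hat\ell$ is positive wherever $\ell$ is.

Let $\xi(y)=\hat\ell(y)/\ell(y)$. By (4) and Markov's inequality, with probability at least $1-\delta$,

$$\mathbb E_{y\sim\nu_P}\big[(1+\xi(y))\,\mathbf 1\{\xi(y)\notin[\tfrac12,2]\}\big]\le\delta .$$

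In that case $\hat\Lambda/\Lambda=\mathbb E_{\nu_P}\xi\in[1/4,4]$. Moreover $\nu_P/\nu=\hat\Lambda/(\Lambda\xi)\le8$ wherever $\xi\ge1/2$. □

**Lemma 7.** *Using $\tilde O(1)$ passes and $\tilde O(k^2Ts+k^3)$ further operations, we can compute a sketch $B$ that is likely to satisfy $B^\circ\approx_{80}C^\circ$.*

*Proof.* Take $\hat B$ from Lemma 5. Together with Lemma 4, it gives

$$C\preceq5(T+1)\hat B^\circ,\qquad\hat B\preceq(26mD/\delta)\,C^\circ .\tag{7}$$

Set $\theta_j=5(T+1)D\,2^{-j}$ and $M_j=C+\theta_j\hat B$. We maintain sketches $B_j$ with $B_j^\circ\approx_{20}M_j^\circ$. By (3) and the first part of (7), we may start with $B_0=\theta_0\hat B$.

Given $B_j$, let $P=B_j^\circ$. This is positive definite because $\operatorname{tail}(C)>0$, and (2) gives $\Lambda\le40k$. Apply Lemma 6. Then run $N$ independent races with proposal $\nu$, target $\nu_P$ and $K=8$, evaluating $\ell$ exactly on each proposal. Up to total variation error $2N\delta$, the winners $y_1,\dots,y_N$ are independent draws from $\nu_P$. Define

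$$B_{j+1}=\theta_{j+1}\hat B+\frac{\hat\Lambda}N\sum_{i=1}^N\frac{\phi(y_i)\phi(y_i)^\top}{\ell(y_i)} .$$

For exact draws, the mean of this matrix is $M'=\theta_{j+1}\hat B+(\hat\Lambda/\Lambda)C$, and $M'\approx_4M_{j+1}\succeq M_j/2$. Each random term is at most $(\hat\Lambda/N)P\preceq(160^2k/N)(M')^\circ$. Thus Lemma 3 applies with $N=O(k\beta)$, and it gives $B_{j+1}^\circ\approx_{20}M_{j+1}^\circ$.

Every $B_j$ has $\tilde O(k)$ rows. Each round evaluates $\ell$ on $\tilde O(k)$ structures, at cost $\tilde O(kTs+k^2)$ apiece. After $\tilde O(1)$ rounds we have $\theta_j\le\delta/(26mD^2)$. Then (3) and the second part of (7) give $M_j^\circ\approx_4C^\circ$. □

### 5.5 Running the walk

*Proof (of Theorem 1).* Let $P=B^\circ$ be given by Lemma 7, and construct $\nu$ by Lemma 6. No passes are needed after this point.

We first show that $\nu$ is a good proposal for every $\rho_S$ with $|S|<k$. The projection $\Pi_S$ has rank at least $D-k+1$, so $\operatorname{tr}(\Pi_SC)\ge\operatorname{tail}(C)$. Hence

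$$\|\Pi_SP\Pi_S\|\le80\big(\operatorname{tr}(\Pi_SC)+\operatorname{tail}(C)/k\big)\le160\operatorname{tr}(\Pi_SC).$$

Also $\|\Pi_S\phi(y)\|^2\le\|\Pi_SP\Pi_S\|\,\ell(y)$, and $\Lambda\le160k$ by (2). Substituting into (1),

$$\rho_S(y)\le160^2k\,\nu_P(y)\qquad\text{for all }S\text{ and }y.$$

Lemma 2 therefore applies to $\rho_S$ and $\nu$, with $K=8\cdot160^2k$ and with $160^2k\delta$ in place of $\delta$. Each race is likely to involve $\tilde O(k)$ proposals.

It remains to find the winner quickly. We maintain the inverse Gram matrix of the current feature vectors, at cost $\tilde O(kTs+k^2)$ per insertion or deletion. An exact evaluation of $\|\Pi_S\phi(y)\|^2$ has the same cost, so we screen the proposals first.

Draw $J$ fresh standard Gaussian vectors $g$, generating only the $\tilde O(kTs)$ coordinates used by $S$ and the proposals. Compute each $\Pi_Sg$ and its inner products with the proposals' features. This costs $\tilde O(kTs+k^2)$ in total, and by (4) it is likely to give every score within a factor $2$. Evaluate exactly only the proposals whose estimated score is within a factor $4$ of the smallest estimate.

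These proposals include the winner, and their true scores are at most $16$ times the winning score. By the proof of Lemma 2, the scores are points of a unit-rate Poisson process, and the winning score is likely to be at most $\ln(1/\delta)$. So only $O(\log(1/\delta))$ exact evaluations are likely to be needed.

Each step of the walk thus costs $\tilde O(kTs+k^2)$. It can be coupled with an exact step, except with probability $\tilde O(k)\delta$. By Fact 1, $O(k\log(k/\epsilon))$ steps give error $\epsilon/2$, and all the failures together contribute at most $\epsilon/2$. We stop with an arbitrary output if the operation budget is exceeded, which happens only after one of these failures. Further samples reuse $\nu$. □

## 6 Loopy factor graphs

We now let a structure be an assignment $y=(y_1,\dots,y_n)$ over an alphabet of constant size. The quality is a product of nonnegative factors, so hard constraints are allowed. Each variable shares a quality factor with at most $\Delta$ others, called its *neighbors*. A function has *order $r$* if it is a sum of terms that each depend on at most $r$ variables. We assume that every coordinate of $\phi$ has order $r$, and we treat $\Delta$ and $r$ as constants. The feature terms need not follow the factor graph.

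A *pinning* $\tau$ is a partial assignment of positive probability, possibly empty, and $\mu_\tau$ is the conditional distribution. Let $y^i$ be $y$ with variable $i$ resampled under $\mu_\tau$ given the others. Put

$$\Gamma f(y)=\tfrac12\sum_i\mathbb E\big[(f(y)-f(y^i))^2\mid y\big],\qquad\mathcal E_\tau(f)=\mathbb E_\tau\,\Gamma f .$$

We say that the model has *relaxation constant* $\kappa$ if $\operatorname{Var}_\tau f\le\kappa\,\mathcal E_\tau(f)$ for all pinnings $\tau$ and all functions $f$. Equivalently, the random-scan Gibbs sampler has relaxation time at most $\kappa n$ under every pinning.

**Theorem 2.** *In this setting, suppose the relaxation constant is $\kappa$ and every nonzero single-variable marginal of every $\mu_\tau$ is at least $\gamma$. Then $\mathcal P^k$ can be sampled to total variation error $\epsilon<1/2$ from*

$$O\big(k\log^{2r+2}(k/\epsilon)\big)$$

*independent draws from $\mu$ and their feature vectors. The constant depends only on $\Delta,r,\kappa$ and $\gamma$.*

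The number of draws does not depend on $n$, on $D$ or on the feature values. The hypotheses hold with constant $\kappa$ and $\gamma$ for bounded-degree hard-core and Ising models with fixed parameters strictly inside the tree uniqueness region. There, a sufficiently accurate draw takes a nearly linear number of Gibbs updates (Chen et al., 2021).

Without a bound on the marginals, independent draws can miss a rare value that the determinant requires. Conditioning the Gibbs sampler overcomes this.

**Theorem 3.** *In the same setting, let the factors and features be rational and let the relaxation constant be $\kappa$. Suppose that in polynomial time one can extend any partial assignment to one of positive quality, or decide that none exists. Then $\mathcal P^k$ can be sampled to total variation error $\epsilon$ in time polynomial in the input length, $\kappa$ and $\log(1/\epsilon)$.*

### 6.1 Reducing the order

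Both proofs use induction on the order. For a variable $i$ and values $a,a'$, let $g_{i,a,a'}$ be the difference between $f$ with $y_i$ set to $a$ and $f$ with $y_i$ set to $a'$. If $f$ has order $r$, this difference has order $r-1$.

**Lemma 8.** *For every pinning $\tau$ and every $f$ of order $r\ge1$,*

$$\mathcal E_\tau(f)=\sum_{i,\sigma,a<a'}\mu_\tau(\sigma)\,\mu_\sigma(y_i=a)\,\mu_\sigma(y_i=a')\;\mathbb E_\sigma\big[g_{i,a,a'}^2\big],\tag{8}$$

*where $i$ ranges over the unpinned variables and $\sigma$ over the pinnings that extend $\tau$ to the neighbors of $i$. Moreover,*

$$\kappa^{-1}\operatorname{Var}_\tau f\le\mathcal E_\tau(f)\le(\Delta+1)\,r\operatorname{Var}_\tau f.\tag{9}$$

*Proof.* We have $\mathcal E_\tau(f)=\sum_i\mathbb E_\tau\operatorname{Var}(f\mid y_{-i})$. Given its neighbors, $y_i$ is independent of the other variables. Writing each conditional variance as a sum over pairs of values gives (8).

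The left side of (9) is the definition of $\kappa$. For the right side, color the variables with $\Delta+1$ colors so that neighbors differ. Condition on all variables outside one color class $I$. The variables in $I$ are then independent, so $f$ has an orthogonal Efron–Stein decomposition $\sum_{U\subseteq I}f_U$, with $f_U=0$ for $|U|>r$. Under this conditioning,

$$\sum_{i\in I}\mathbb E\operatorname{Var}(f\mid y_{-i})=\sum_U|U|\,\mathbb Ef_U^2\le r\operatorname{Var}f .$$

Average over the conditioning and sum over the colors. □

### 6.2 Sampling from independent draws

**Lemma 9.** *Under the hypotheses of Theorem 2 there is a constant $A_r$, depending only on $\Delta,r,\kappa$ and $\gamma$, such that*

$$\|f\|_p^2\le A_r\,p^{2r}\,\|f\|_2^2$$

*under every $\mu_\tau$, for every $f$ of order $r$ and every power of two $p\ge2$.*

*Proof.* The cases $r=0$ and $p=2$ are trivial. Let $p\ge4$ and $u=|f|^{p/2}$. The pair $(y,y^i)$ is exchangeable, and convexity gives

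$$\big(u(y)-u(y^i)\big)_+\le\tfrac p2\,|f(y)|^{p/2-1}\,|f(y)-f(y^i)| .$$

Hence $\mathcal E_\tau(u)\le\frac{p^2}2\,\mathbb E_\tau[|f|^{p-2}\,\Gamma f]$. Using the relaxation bound for $u$ and then Hölder's inequality,

$$\|f\|_p^p-\|f\|_{p/2}^p\le\tfrac{\kappa p^2}2\,\|f\|_p^{p-2}\,\|\Gamma f\|_{p/2}.$$

Since $\|f\|_{p/2}\le\|f\|_p$, this implies $\|f\|_p^2\le\|f\|_{p/2}^2+\frac{\kappa p^2}2\|\Gamma f\|_{p/2}$. Iterating over $p,p/2,\dots,4$ gives

$$\|f\|_p^2\le\|f\|_2^2+\kappa p^2\,\|\Gamma f\|_{p/2}.\tag{10}$$

Pointwise, $\Gamma f\le\sum\mathbf 1_\sigma\,g_{i,a,a'}^2$, where the sum runs over the terms of (8) with nonzero coefficient. Each such coefficient is at least $\gamma^{\Delta+2}$. The triangle inequality and the inductive hypothesis under $\mu_\sigma$ give

$$\|\Gamma f\|_{p/2}\le A_{r-1}p^{2r-2}\sum\mathbb E_\sigma\big[g_{i,a,a'}^2\big]\le A_{r-1}p^{2r-2}\gamma^{-\Delta-2}\,\mathcal E_\tau(f).$$

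Now apply the upper bound in (9) and substitute into (10). □

*Proof (of Theorem 2).* Fix $S$ and let $Q=\|\Pi_S\phi\|^2$. This is a sum of squares of functions of order $r$. By Lemma 9 and the triangle inequality, $\|Q\|_{p/2}\le A_rp^{2r}\,\mathbb EQ$. With $K=4A_rp^{2r}$,

$$\rho_S\{\rho_S>K\mu\}=\frac{\mathbb E\big[Q\,\mathbf 1\{Q>K\,\mathbb EQ\}\big]}{\mathbb EQ}\le K\Big(\frac{\|Q\|_{p/2}}{K\,\mathbb EQ}\Big)^{p/2}\le K\,2^{-p}.$$

For any $\delta<1/2$, this is at most $\delta$ for a suitable $p=O(\log(1/\delta))$. So a race with proposal $\mu$ implements one step of the walk to error $O(\delta)$, using $O(\log^{2r+1}(1/\delta))$ draws except with probability $\delta$. Take $\delta=(\epsilon/k)^c$ for a large constant $c$ and apply Fact 1. □

### 6.3 Sampling with rare values

*Proof (of Theorem 3).* All nonzero probabilities are at least $2^{-\mathrm{poly}}$, so the Gibbs sampler gives approximate draws from every $\mu_\tau$ in polynomial time. By the reduction of Jerrum et al. (1986), we can also estimate each partition function $Z_\tau=\sum_{y\supseteq\tau}q(y)^2$ within a factor $2$. Taking medians makes the failure probability of any estimate below exponentially small.

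We claim that, for $f$ of order $r$, we can estimate $\mathbb E_\tau f^2$ within a polynomial factor. In particular, the estimate is zero exactly when the true value is. This is trivial for $r=0$. For $r\ge1$, the sum (8) has $O(n)$ terms. Its coefficients are ratios of partition functions, and its expectations have order $r-1$. By induction and (9), we obtain a polynomial-factor estimate $V$ of $\operatorname{Var}_\tau f$.

Now draw $y\sim\mu_\tau$. With probability at least $8/9$, $f(y)$ is within three standard deviations of its mean, and then $f(y)^2+\operatorname{Var}_\tau f$ is within a factor $19$ of $\mathbb E_\tau f^2$. The median of repeated values of $f(y)^2+V$ is the required estimate.

To draw from $\rho_S$, consider the tree of assignments to prefixes of the variables. Give a node $\tau$ the mass

$$W_\tau=Z_\tau\,\mathbb E_\tau\|\Pi_S\phi\|^2,$$

and discard nodes of mass zero. The matrix $\Pi_S$ is rational with polynomial bit length. Applying the claim to each coordinate gives estimates $\hat W_\tau$ within a polynomial factor $A$. At the leaves we use exact values. We compute each estimate when it is first needed and store it. Its failure probability is made small enough for a union bound over the whole tree.

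Following Sinclair and Jerrum (1989), give the edge above $\tau$ weight $\hat W_\tau$ and run the lazy random walk from the root. The weighted degrees in the subtree at $\tau$ sum to at most $2nAW_\tau$, while the edge above it has weight at least $W_\tau/A$. Applying this to each component of the side of a cut that omits the root shows that the conductance is at least $1/(4nA^2)$. The root and the set of leaves each have stationary probability at least $1/(2nA^2)$. By Cheeger's inequality, the walk mixes in polynomial time.

Conditioned on being at a leaf, the stationary distribution is exactly $\rho_S$. Repeating the walk until it ends at a leaf therefore draws from $\rho_S$ to any error $\delta$, in time polynomial in the input length, $\kappa$ and $\log(1/\delta)$. Fact 1 completes the proof. □

## 7 Conclusion

For threads, trees and the other dynamic programs of Section 3, a $k$-SDPP can be sampled with polylogarithmically many scalar passes, followed by work that depends only polylogarithmically on the size of the graph. Random completions make this bound independent of the weights. On bounded-degree loopy graphs with features of bounded order, a Gibbs sampler that mixes rapidly under all pinnings can take the place of dynamic programming, under the further conditions of Theorems 2 and 3.

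Our samplers are approximate, and Theorem 1 counts exact arithmetic operations. It remains open whether the same bound can be reached by an exact sampler or by a numerically stable one.

## References

[Adamczak et al.2019] R. Adamczak, M. Kotowski, B. Polaczyk, and M. Strzelecki. 2019. A Note on Concentration for Polynomials in the Ising Model. *Electronic Journal of Probability*, 24.

[Aida and Stroock1994] S. Aida and D. Stroock. 1994. Moment Estimates Derived from Poincaré and Logarithmic Sobolev Inequalities. *Mathematical Research Letters*, 1.

[Anari et al.2016] N. Anari, S. Oveis Gharan, and A. Rezaei. 2016. Monte Carlo Markov Chain Algorithms for Sampling Strongly Rayleigh Distributions and Determinantal Point Processes. In *Proc. COLT*.

[Anari et al.2021] N. Anari, K. Liu, S. Oveis Gharan, C. Vinzant, and T.-D. Vuong. 2021. Log-Concave Polynomials IV: Approximate Exchange, Tight Mixing Times, and Near-Optimal Sampling of Forests. In *Proc. STOC*. arXiv:2004.07220.

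[Anari et al.2022] N. Anari, Y. P. Liu, and T.-D. Vuong. 2022. Optimal Sublinear Sampling of Spanning Trees and Determinantal Point Processes via Average-Case Entropic Independence. In *Proc. FOCS*.

[Barthelmé et al.2023] S. Barthelmé, N. Tremblay, and P.-O. Amblard. 2023. A Faster Sampler for Discrete Determinantal Point Processes. In *Proc. AISTATS*.

[Calandriello et al.2020] D. Calandriello, M. Dereziński, and M. Valko. 2020. Sampling from a k-DPP without Looking at All Items. In *Proc. NeurIPS*.

[Chen et al.2021] Z. Chen, K. Liu, and E. Vigoda. 2021. Optimal Mixing of Glauber Dynamics: Entropy Factorization via High-Dimensional Expansion. In *Proc. STOC*.

[Cohen et al.2015] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. 2015. Uniform Sampling for Matrix Approximation. In *Proc. ITCS*.

[Cohen et al.2017] M. B. Cohen, C. Musco, and C. Musco. 2017. Input Sparsity Time Low-Rank Approximation via Ridge Leverage Score Sampling. In *Proc. SODA*.

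[Dereziński2019] M. Dereziński. 2019. Fast Determinantal Point Processes via Distortion-Free Intermediate Sampling. In *Proc. COLT*.

[Deshpande and Rademacher2010] A. Deshpande and L. Rademacher. 2010. Efficient Volume Sampling for Row/Column Subset Selection. In *Proc. FOCS*.

[Gillenwater et al.2012] J. Gillenwater, A. Kulesza, and B. Taskar. 2012. Discovering Diverse and Salient Threads in Document Collections. In *Proc. EMNLP-CoNLL*.

[Jerrum et al.1986] M. Jerrum, L. Valiant, and V. Vazirani. 1986. Random Generation of Combinatorial Structures from a Uniform Distribution. *Theoretical Computer Science*, 43.

[Kapralov et al.2014] M. Kapralov, Y. T. Lee, C. Musco, C. Musco, and A. Sidford. 2014. Single Pass Spectral Sparsification in Dynamic Streams. In *Proc. FOCS*.

[Kulesza and Taskar2010] A. Kulesza and B. Taskar. 2010. Structured Determinantal Point Processes. In *Proc. NIPS*.

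[Kulesza and Taskar2011] A. Kulesza and B. Taskar. 2011. k-DPPs: Fixed-Size Determinantal Point Processes. In *Proc. ICML*.

[Kulesza and Taskar2012] A. Kulesza and B. Taskar. 2012. Determinantal Point Processes for Machine Learning. *Foundations and Trends in Machine Learning*, 5(2–3).

[Li and Eisner2009] Z. Li and J. Eisner. 2009. First- and Second-Order Expectation Semirings with Applications to Minimum-Risk Training on Translation Forests. In *Proc. EMNLP*.

[Li and El Gamal2018] C. T. Li and A. El Gamal. 2018. Strong Functional Representation Lemma and Applications to Coding Theorems. *IEEE Transactions on Information Theory*, 64(11).

[Maddison2016] C. J. Maddison. 2016. A Poisson Process Model for Monte Carlo. In *Perturbations, Optimization, and Statistics*. MIT Press.

[Prada-Corral et al.2026] M. Prada-Corral, Y. Emara, T. J. O'Donnell, R. Cotterell, and T. Vieira. 2026. A Model of Diverse Sampling from Language Models. arXiv:2611.25003.

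[Rezaei and Oveis Gharan2019] A. Rezaei and S. Oveis Gharan. 2019. A Polynomial Time MCMC Method for Sampling from Continuous Determinantal Point Processes. In *Proc. ICML*.

[Sinclair and Jerrum1989] A. Sinclair and M. Jerrum. 1989. Approximate Counting, Uniform Generation and Rapidly Mixing Markov Chains. *Information and Computation*, 82(1).

[Spielman and Srivastava2011] D. Spielman and N. Srivastava. 2011. Graph Sparsification by Effective Resistances. *SIAM Journal on Computing*, 40(6).

[Tropp2012] J. Tropp. 2012. User-Friendly Tail Bounds for Sums of Random Matrices. *Foundations of Computational Mathematics*, 12(4).

[Woodruff and Zandieh2020] D. Woodruff and A. Zandieh. 2020. Near Input Sparsity Time Kernel Embeddings via Adaptive Sampling. In *Proc. ICML*.
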